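# Freivalds Meets Softmax: Non-Interactive Verification of Attention in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freivalds' test checks a matrix product in the time needed to read it, without interaction or cryptographic assumptions. We give a check of the same kind for softmax attention. For $n$ tokens and any head dimension $d\le n$, the output has a certificate that is verified bit for bit in time $\tilde O(nd)$, is sound against unbounded provers, and is produced in time $\tilde O(n^2d)$. This holds in both arithmetics used in transformer theory: exact accumulation with words of polylogarithmic length, and a fixed floating-point format with rounding after every addition. In the second case the certificate has only polylogarithmically many bits per token. Consequently, a forward pass or training step of a transformer can be verified in time nearly linear in its weights and activations. The verification time for attention is optimal up to polylogarithmic factors. Under standard hypotheses, removing either the certificate or the verifier's randomness makes it quadratic again.

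**Index Terms.** Verifiable machine learning, attention, Merlin–Arthur proofs, floating-point arithmetic, probabilistic polynomials, fine-grained complexity.

## I. Introduction

A client who outsources a neural network can check its linear layers with Freivalds' test [1], [2] and recompute the others. For transformers this leaves a quadratic cost. Attention reads and writes $O(nd)$ numbers but applies a nonlinear function to $n^2$ scores, and computing it takes time $n^{2-o(1)}$ under the Strong Exponential Time Hypothesis [3], [4]. Chen et al. [5] point out that Freivalds' test does not apply to the softmax. Their verifier avoids most exponentiations but still performs $\Omega(n^2)$ operations. Sumcheck-based systems [6]–[8] verify faster, at the price of interaction or of soundness against bounded provers only. We ask whether attention can be checked in the time needed to read it, from one message and with unconditional soundness.

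The strongest general tool we know for this question is Williams' batch evaluation [9]. It certifies $n$ values of a polynomial of degree $D$ with $nD$ field elements, and it answers the question when sums are exact and $d$ is polylogarithmic. For larger $d$, a direct application has degree about $d$ in each of $d$ output columns. The cost is then $nd^2$, which is quadratic once $d\ge\sqrt n$. If every addition is rounded, a direct application has degree at least $n$ and is quadratic for every $d$.

We answer the question for all $d\le n$ in both arithmetics. The prover supplies a short *hint* that selects a low-degree polynomial for one row of attention. A random hint gives a polynomial that is correct on all $n$ rows, but a dishonest prover need not choose at random. We therefore pair the polynomial with low-degree tests that expose a bad hint:

$$\text{hint}\ \longrightarrow\ \text{row polynomial and nonnegative tests}\ \longrightarrow\ \text{evaluation at a random point}.$$

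There are three steps. A chain of rounded additions is reduced to polylogarithmic degree by checked isolation (Section IV). An exact inner product is split into short digits that are linear in the query, with their range certified by one moment (Section V). Finally, all output columns are merged into one sum of squares, which is too small to wrap around the modulus. Table I gives the results.

**Table I. Results, up to polylogarithmic factors.**

| computation | certificate | verifier | prover | where |
|---|---|---|---|---|
| attention, every addition rounded | $n$ | $nd$ | $n^2d$ | Theorem 2 |
| attention, exact sums | $nd$ | $nd$ | $n^2d^{0.88}$ | Theorem 4 |
| $L$ layers of width $m$, inference or training step | $L(nm+m^2)$ | $L(nm+m^2)$ | $L(n^2m+nm^2)$ | Theorem 5 |

*Scope and limitations.* (i) The results are asymptotic, and we report no implementation. (ii) With rounded additions, the exponent of the logarithm depends on the number of values in the format and is enormous for binary32. That result covers left-to-right and blocked summation, but not pairwise summation or formats that grow with $n$. (iii) The prover for exact sums uses fast matrix multiplication; without it the time is $\tilde O(n^2d^{1.5})$. (iv) The verifier reads the weights, and nothing is hidden from it.

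## II. Preliminaries

We write $[n]=\{1,\dots,n\}$, and $|u|$ for the number of ones in a Boolean vector $u$. Logarithms are binary unless written $\ln$. Time is measured on a random-access machine. The notation $\tilde O$ hides factors polynomial in the logarithm of the instance size, the word length $w$ and the soundness parameter $\lambda\ge1$.

### A. Certificates

**Definition 1 (Certificate system).** A certificate system for a function $g$ is a randomized verifier that receives an input $x$, a claimed output $y$ and a string $\pi$, with two properties.

1. *Completeness.* If $y=g(x)$, some $\pi$ is accepted with probability $1$.
2. *Soundness.* If $y\ne g(x)$, every $\pi$ is accepted with probability at most $2^{-\lambda}$.

The *prover time* is the expected time to compute $g(x)$ and an accepted $\pi$.

This is a Merlin–Arthur proof: the certificate is fixed before the verifier draws any coin.

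Our certificates name a prime $p\in(p_0,2p_0]$, where $p_0$ is a public threshold of $\tilde O(1)$ bits. The prover finds $p$ by sampling, and the verifier checks its range and primality [10]. An operation in $\mathbb F_p$ costs $\tilde O(1)$. Interpolating a univariate polynomial of degree below $t$, or evaluating it at $t$ points, costs $\tilde O(t)$ [11].

### B. A Standard Subprotocol

**Lemma 1 (Batch evaluation [9]).** *Let $P\in\mathbb F_p[X_1,\dots,X_\nu]$ have total degree at most $D$, where $D\ge1$, and be computable in $T$ field operations. Let $z_1,\dots,z_n\in\mathbb F_p^\nu$ and $p>2^\lambda nD$. There is a randomized procedure that reads a message of $nD$ field elements, uses $T+\tilde O(n\nu+nD)$ operations, and either rejects or outputs a list.*

*On the honest message it always outputs $P(z_1),\dots,P(z_n)$. On any message it outputs a different list with probability at most $2^{-\lambda}$. Computing the honest message takes $nD$ evaluations of $P$ and $\tilde O(nD\nu)$ further operations.*

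*Proof.* Let $\gamma:\mathbb F_p\to\mathbb F_p^\nu$ be the curve of degree below $n$ with $\gamma(i)=z_i$. The honest message is the polynomial $P\circ\gamma$. It has degree below $nD$ and is interpolated from its values at $1,\dots,nD$.

Given a polynomial $G$ of degree below $nD$, draw $r\in\mathbb F_p$. Compute the $n$ Lagrange coefficients at $r$, and from them $\gamma(r)$. Reject unless $G(r)=P(\gamma(r))$; otherwise output $G(1),\dots,G(n)$. If $G\ne P\circ\gamma$, fewer than $nD$ values of $r$ pass. ∎

The polynomial $P$ may depend on other parts of the certificate, since $r$ is drawn afterwards.

## III. Attention in Two Arithmetics

**Definition 2 (Exact arithmetic).** Let $w\ge\log n$. Scalars are integers of $w^{O(1)}$ bits with public scale factors, and sums of products are exact. A *scalar function* takes $O(1)$ scalars and returns one. Each of its output bits must have a Boolean formula constructible in time $w^{O(1)}$. The map $\mathsf{RN}$ rounds to the nearest point of a binary output format.

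Summing exactly and rounding once is the convention of [8], [12], [13]. A floating-point format embeds with $w$ about its significand length plus the length of its exponent range. Rounding, division and approximation of the exponential are scalar functions, because they lie in uniform $\mathsf{TC}^0\subseteq\mathsf{NC}^1$ [13], [14].

**Definition 3 (Native arithmetic).** Scalars lie in a fixed finite set $\mathsf{Fl}\subset\mathbb R$ containing $0$ and $1$. The map $\mathsf{RN}:\mathbb R\to\mathsf{Fl}$ returns a nearest element under a fixed tie rule. A sum $\sum_tx_ty_t$ denotes the last term of

$$z_0=0,\qquad z_t=\mathsf{RN}\bigl(z_{t-1}+\mathsf{RN}(x_ty_t)\bigr).$$

A *scalar function* is any map $\mathsf{Fl}^{O(1)}\to\mathsf{Fl}$.

This is the constant-precision arithmetic of Li et al. [15]. The next two definitions apply to either arithmetic. All vectors have dimension $d\le n$.

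**Definition 4 (Causal attention).** Fix a scalar function $E\ge0$ with $E(\mu,\mu)>0$ for all $\mu$. For queries $q_i$, keys $k_j$ and values $v_j$, with $i,j\in[n]$, put

$$s_{ij}=\langle q_i,k_j\rangle,\qquad \mu_i=\max_{j\le i}s_{ij},\qquad a_{ij}=\begin{cases}E(s_{ij},\mu_i)&j\le i,\\0&j>i,\end{cases}$$

$$Z_i=\sum_ja_{ij},\qquad N_{ic}=\sum_ja_{ij}v_{jc},\qquad Y_{ic}=\mathsf{RN}(N_{ic}/Z_i).$$

The output is $Y$. Omitting the mask changes none of the proofs.

**Proposition 1 (Accuracy).** *In exact arithmetic, suppose that $E(\mu,\mu)=2^\tau$ and $|2^{-\tau}E(s,\mu)-e^{\kappa(s-\mu)}|\le2^{-\tau}$ for all $s\le\mu$. Then $N_{ic}/Z_i$ is within $2n2^{-\tau}\max_j|v_{jc}|$ of real softmax attention with scale $\kappa>0$, however large the scores are.*

*Proof.* Let $y$ be the real output and $e_j=e^{\kappa(s_{ij}-\mu_i)}$. Since $\sum_{j\le i}e_j(v_{jc}-y)=0$,

$$\frac{N_{ic}}{Z_i}-y=\frac{\sum_{j\le i}(2^{-\tau}a_{ij}-e_j)(v_{jc}-y)}{2^{-\tau}Z_i}.$$

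The denominator is at least $1$, and $|y|\le\max_j|v_{jc}|$. ∎

Attention and its gradients are built from the following operation.

**Definition 5 (Kernel product).** Row $i$ has vectors $q_i,q_i'$ and a tag $x_i$. Column $j$ has vectors $k_j,k_j',v_j$ and a tag $y_j$. A tag consists of $O(1)$ scalars. For scalar functions $f_{-1},f_0,f_1$, the kernel product is the $n\times d$ matrix

$$N_{ic}=\sum_ja_{ij}v_{jc},\qquad a_{ij}=f_{\operatorname{sgn}(i-j)}\bigl(\langle q_i,k_j\rangle,\langle q_i',k_j'\rangle,x_i,y_j\bigr).$$

## IV. Rounded Sums by Checked Isolation

### A. A Gate That Reports Its Own Errors

Fix $S,M\ge2$, and put $\ell=\lceil\log S\rceil+1$ and $R=\lceil6\ln(2M)\rceil$. Identify $[S]$ with a subset of $\mathbb F_2^\ell$. An *isolation hint* is a list of $R$ affine maps $h_k:\mathbb F_2^\ell\to\mathbb F_2^\ell$. Let $J_{k,r}$ be the set of $e\in[S]$ for which the first $r$ bits of $h_k(e)$ vanish. Define the integer polynomials

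$$\Phi(u)=\prod_{k\in[R]}\prod_{r\in[\ell]}\Bigl(1-\sum_{e\in J_{k,r}}u_e\Bigr),\qquad \delta(u)=\Phi(u)^2\sum_{e\in[S]}u_e .$$

Shorter vectors are padded with zeros. The polynomial $\Phi$ is the classical probabilistic polynomial for NOR [16]–[18]. We call $\delta$ its *defect*.

**Lemma 2 (Checked NOR).**

*(a) For every hint and every Boolean $u$, we have $0\le\delta(u)\le S^{2R\ell}|u|$. Moreover, $\delta(u)=0$ if and only if $\Phi(u)=\mathrm{NOR}(u)$.*

*(b) For any $M$ Boolean vectors, a uniform hint makes all their defects zero with probability at least $1/2$.*

*Proof.* (a) Every factor of $\Phi(u)$ has absolute value at most $S$. If $u=0$, then $\Phi(u)=1$ and $\delta(u)=0$. If $u\ne0$, then $\delta(u)=0$ exactly when $\Phi(u)=0$.

(b) For $u\ne0$, choose $r\in[\ell]$ with $\theta=|u|2^{-r}\in(1/4,1/2]$. The events $e\in J_{k,r}$ are pairwise independent. Hence $J_{k,r}$ contains exactly one element of the support of $u$ with probability at least $\theta(1-\theta)\ge3/16$, and in that case $\Phi(u)=0$. All $R$ maps fail with probability at most $e^{-3R/16}\le1/(2M)$. A union bound finishes the proof. ∎

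The *size* of a circuit counts its inputs, outputs, gates and wires.

**Theorem 1 (Batches of constant-depth computations).** *Let $C$ be a constant-depth circuit of size $S$, with NOT gates and unbounded fan-in AND and OR gates. Suppose it has $\nu$ input and output bits in total. Its evaluation on $n$ given inputs has a certificate system with length $\tilde O(n)$, verifier time $\tilde O(S+n\nu)$ and prover time $\tilde O(nS)$.*

*Proof outline.* Replace each gate by $\Phi$, and certify with Lemma 1 that the defects on each level sum to zero. The lowest level containing an error has correct Boolean inputs. Its defects therefore sum to a positive integer below $p$, and the error is caught. See Section S-I-A. ∎

### B. Chains of Rounded Additions

The map $z\mapsto\mathsf{RN}(z+x)$ is nondecreasing. Li et al. [15] use this to place native summation in $\mathsf{AC}^0$, and circuits of nearly linear size follow from [19]. Our verifier has to build the circuit, so we include an explicit version.

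**Lemma 3 (Monotone scans).** *Fix $W$. Given $z_0\in[W]$ and the tables of nondecreasing maps $f_1,\dots,f_t:[W]\to[W]$, all states $z_u=f_u(z_{u-1})$ are computed by a constant-depth circuit of size $\tilde O(t)$. The circuit is constructible in time $\tilde O(t)$.*

*Proof outline.* A nondecreasing map other than the identity misses some state. The most recent such map therefore excludes one value of $z_u$, which reduces $W$ by one. See Section S-I-B. ∎

**Theorem 2 (Native arithmetic).** *In native arithmetic, attention and kernel products have certificate systems with length $\tilde O(n)$, verifier time $\tilde O(nd)$ and prover time $\tilde O(n^2d)$. For the product of an $a\times b$ and a $b\times c$ matrix, the three bounds are $\tilde O(a)$, $\tilde O(ab+bc+ac)$ and $\tilde O(abc)$.*

*Proof.* The verifier builds one circuit in which all column data are constants. Its input is the index $i$ and the data of row $i$. Its output is row $i$ of the result, so $\nu=O(d+\log n)$.

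Every scalar function has a circuit of constant size. So does the map sending $(x,y)$ to the table of $z\mapsto\mathsf{RN}(z+\mathsf{RN}(xy))$. Comparing $i$ with a constant $j$ takes constant depth and size $O(\log^2n)$.

A row of a kernel product consists of $2n$ scans of length $d$, then $n$ scalar functions, then $d$ scans of length $n$. Attention also needs a scan for $Z_i$, $d$ divisions, and a scan for $\mu_i$. The last of these starts at $\min\mathsf{Fl}$ and applies $z\mapsto\max(z,s_{ij})$ for $j\le i$ and the identity for $j>i$. By Lemma 3 the circuit has constant depth and size $\tilde O(nd)$. Apply Theorem 1 to the $n$ rows.

For a matrix product, make the second factor constant. Each of the $a$ rows then consists of $c$ scans of length $b$. ∎

*Remark 1.* The proof applies to any bounded number of stages of monotone scans. This includes fused multiply–add, a wider accumulator format, and blocked summation with a bounded number of levels. It also includes the online-softmax update $z\mapsto\mathsf{RN}(\mathsf{RN}(\alpha z)+x)$ with $\alpha\ge0$.

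## V. Exact Sums by Linear Digits

Theorem 1 does not apply to exact inner products, whose lowest bit is a parity. Extracting a bit of a count $|u|\in\{0,\dots,d\}$ by interpolation costs degree $d$. We instead write the count with small signed digits, each linear in $u$.

Fix $M\ge2$ and put

$$H=\lceil\log(4d)\rceil,\qquad B=\bigl\lceil\sqrt{2d\ln(8MH)}\,\bigr\rceil,\qquad t=\lceil\log(MH)\rceil .$$

A *halving hint* is a chain $[d]=U_0\supseteq U_1\supseteq\dots\supseteq U_H=\emptyset$. The *digits* of $u\in\{0,1\}^d$ are

$$e_r(u)=\sum_{l\in U_r}u_l-2\sum_{l\in U_{r+1}}u_l,\qquad 0\le r<H .$$

**Lemma 4 (Linear digits).**

*(a) For every hint, $|u|=\sum_r2^re_r(u)$ and $|e_r(u)|\le d$.*

*(b) Fix $M$ Boolean vectors, and form each $U_{r+1}$ by keeping every element of $U_r$ independently with probability $1/2$. With probability at least $1/2$, the result is a halving hint and all digits of these vectors lie in $[-B,B]$.*

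*(c) For a list of at most $M$ vectors, let $\Sigma=\sum_u\sum_re_r(u)^{2t}$. If all digits lie in $[-B,B]$, then $\Sigma\le(2B)^{2t}$. If $\Sigma\le(2B)^{2t}$, then all digits lie in $[-2B,2B]$.*

*Proof.* (a) The sum telescopes, and $e_r$ has coefficients in $\{0,\pm1\}$.

(b) The set $U_H$ is nonempty with probability at most $d2^{-H}\le1/4$. Given $U_r$, the digit $e_r(u)$ is a sum of at most $d$ independent signs. By Hoeffding's inequality it leaves $[-B,B]$ with probability at most $2e^{-B^2/(2d)}\le1/(4MH)$. Take a union bound.

(c) There are at most $MH\le2^{2t}$ terms, and each is nonnegative. ∎

Part (c) is a range check of logarithmic degree whose value has $\tilde O(1)$ bits, even for a dishonest hint. This keeps the field small. A polynomial vanishing on $[-B,B]$ could take values of more than $\sqrt d$ bits outside that range.

**Theorem 3 (Exact kernel products).** *In exact arithmetic, kernel products have a certificate system with length $\tilde O(n\sqrt d)$, verifier time $\tilde O(nd)$ and prover time $\tilde O(n^2d^{0.88})$.*

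*Proof outline.* Split each inner product into counts, one for each pair of bit positions, and split each count into digits. A first use of Lemma 1 certifies the range of all digits. On that range, each $a_{ij}$ is a polynomial of degree $\tilde O(\sqrt d)$ in the bits of row $i$. A second use certifies that every output row has squared error zero. See Section S-I-C. ∎

**Theorem 4 (Exact attention).** *In exact arithmetic, attention has a certificate system with length $\tilde O(nd)$, verifier time $\tilde O(nd)$ and prover time $\tilde O(n^2d^{0.88})$.*

*Proof.* The certificate lists all $\mu_i$, $Z_i$ and $N_{ic}$, and positive integers $t_i$. With $\mu_i$ as the tag of row $i$, it certifies four kernel products by Theorem 3:

$$\#\{j\le i:s_{ij}>\mu_i\}=0,\qquad \#\{j\le i:s_{ij}=\mu_i\}=t_i,$$

and the equations of Definition 4 for $Z$ and $N$. The first three use all-ones value vectors. The verifier then checks $Z_i>0$ and $Y_{ic}=\mathsf{RN}(N_{ic}/Z_i)$ directly.

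The first two claims force $\mu_i$ to be the row maximum. So if $Y$ is wrong and the direct check passes, one of the four claims is false. That claim is accepted with probability at most $2^{-\lambda}$.

The prover obtains the listed data from two matrix products and $O(n^2)$ scalar operations. Cutting the products into $d\times d$ blocks and using [20] gives time $\tilde O(n^2d^{0.38})$ for this part. ∎

## VI. The Complete Model

**Definition 6 (Tensor program).** A tensor program is a sequence of steps in one of the two arithmetics. Each step computes an array from inputs and earlier arrays. It is a matrix product, an attention head, a kernel product, or a *local* step, meaning one computable in time nearly linear in its operands and result.

The *volume* $\mathcal S$ is the total size of the operands and results of all steps. The *work* $\mathcal W$ is $\mathcal S$, plus $abc$ for each $a\times b\times c$ matrix product, plus $n^2d$ for each attention head or kernel product.

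Score matrices are internal to a step and do not count towards the volume.

**Theorem 5.** *Every tensor program has a certificate system with length $\tilde O(\mathcal S)$, verifier time $\tilde O(\mathcal S)$ and prover time $\tilde O(\mathcal W)$.*

*Proof.* The certificate lists the result of every step. The verifier recomputes the local steps. It checks an exact matrix product by Freivalds' test with a random vector over $[2^\lambda]$. It checks every other step by Theorem 2, 3 or 4. The costs add up as stated.

If the output is wrong, consider the first step whose listed result is wrong. This step is determined before any coin is drawn, and its operands are correct. Its check passes with probability at most $2^{-\lambda}$. ∎

*Inference.* Activations, residual additions, normalization, rotary embeddings and rounding are local steps. A stack of $L$ layers of width $m$, with $m/d$ heads and feed-forward width $O(m)$, therefore has

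$$\mathcal S=O\bigl(L(nm+m^2)\bigr),\qquad \mathcal W=O\bigl(L(n^2m+nm^2)\bigr).$$

Under the causal mask, one pass over a generated text certifies the hidden states of all its decoding steps.

*Training.* Let $G$ be the gradient at the output of a head, and put

$$P_{ij}=a_{ij}/Z_i,\qquad T_{ij}=P_{ij}\bigl(\langle G_i,v_j\rangle-\langle G_i,Y_i\rangle\bigr),$$

with a fixed rounding after each scalar operation. Writing $Q,K,V$ for the matrices of queries, keys and values, backpropagation computes

$$\nabla V=P^{\mathsf T}G,\qquad \nabla Q=\kappa TK,\qquad \nabla K=\kappa T^{\mathsf T}Q .$$

Each is a kernel product with the tag $(\mu_i,Z_i,\langle G_i,Y_i\rangle)$, after exchanging rows and columns in the transposed cases. The proofs of Theorems 2 and 4 can certify $\mu_i$ and $Z_i$ as additional outputs. The rest of the backward pass and the weight update consist of matrix products and local steps. A training step thus has the same bounds as inference.

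## VII. Optimality and Comparison

SETH asserts that there is no $\varepsilon>0$ such that, for every $k$, satisfiability of $k$-CNFs on $\nu$ variables is decidable in randomized time $O(2^{(1-\varepsilon)\nu})$. NSETH [21] asserts the same for nondeterministic algorithms proving unsatisfiability.

Call the arithmetic *underflowing* if $\mathsf{RN}(1/3)>0$ and there is a scalar $-\Lambda<0$ with $E(s,0)=0$ for all $s\le-\Lambda$. We also require $E(0,0)=1$ in the native case, and polylogarithmic $w$ in the exact case. The usual formats and rounded exponentials meet these conditions.

**Proposition 2 (Limits).** *Consider verifiers for attention in either arithmetic.*

*(a) On every correct instance with a certificate accepted with probability $1$, the verifier reads at least $nd/2$ entries in expectation.*

*(b) If the arithmetic is underflowing and $\varepsilon>0$, a verifier with time $n^{2-\varepsilon}d^{O(1)}$ needs a certificate unless SETH fails. It needs randomness unless NSETH fails.*

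*Proof outline.* Changing any one output entry makes the claim false. The claim $Y=0$ can express that a CNF is unsatisfiable. See Section S-I-D. ∎

Table II compares verification times. The entries for [9] are our own direct application of that result, which does not discuss attention.

**Table II. Unconditionally sound verification of one head, up to polylogarithmic factors.**

| method | messages | exact arithmetic | native arithmetic |
|---|---|---|---|
| standard recomputation | 0 | $n^2d$ | $n^2d$ |
| Freivalds' test on both products [1] | 1 | $n^2$ | does not apply |
| batch evaluation, applied directly [9] | 1 | $nd^2$ | at least $n^2$ |
| interactive proofs for circuits [6] | polylogarithmic | $nd$ | $nd$ |
| this paper | 1 | $nd$ | $nd$ |

## VIII. Related Work

The closest work is Williams' batch evaluation [9], which is our Lemma 1. Björklund and Kaski [22] and Akmal et al. [23] develop such proofs for other algorithmic problems. Williams also combines batch evaluation with probabilistic polynomials, in a three-message protocol for quantified formulas where the verifier supplies the randomness. In Theorems 1 and 3 the prover supplies it and certifies that it was good, which removes the interaction.

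Several ingredients are known. Braverman [24] uses the fact that errors of the polynomials of [17], [18] can be detected in constant depth. Williams [25] checks a guessed representation of a Boolean function by a sum of squares. Alman and Williams [26] obtain probabilistic degree $\tilde O(\sqrt d)$ for symmetric functions by recursive sampling, and Lemma 4 is a form of that idea with a short range certificate. The induction in Lemma 3 is the usual cascade step of Krohn–Rhodes theory; see also [27] on monotone branching programs. Proposition 2(b) adapts the orthogonal-vectors reductions of [3], [28].

Khodaiemehr, Bagheri and Feng [8] prove correctly rounded matrix products interactively. They split exact sums into short limbs and lift field identities to the integers by range bounds. Section V uses both devices, with digits that never have to be sent.

## IX. Conclusion

Attention can be checked bit for bit in the time needed to read it, up to polylogarithmic factors, from one message and without assumptions. The same is true of transformer inference and training, measured against their weights and activations. It remains open to obtain this bound for pairwise summation, to make the native bound polynomial in the word length, and to give an $\tilde O(n^2d)$ prover for exact arithmetic without fast matrix multiplication.

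## References

[1] R. Freivalds, "Probabilistic machines can use less running time," *IFIP Congress*, 1977.

[2] F. Tramèr and D. Boneh, "Slalom: Fast, verifiable and private execution of neural networks in trusted hardware," *ICLR*, 2019.

[3] F. Duman Keles, P. M. Wijewardena, and C. Hegde, "On the computational complexity of self-attention," *ALT*, 2023.

[4] J. Alman and Z. Song, "Fast attention requires bounded entries," *NeurIPS*, 2023.

[5] Z. Chen et al., "Communication-efficient verifiable attention for LLM inference," arXiv:2606.16352, 2026.

[6] S. Goldwasser, Y. T. Kalai, and G. N. Rothblum, "Delegating computation: Interactive proofs for muggles," *J. ACM*, 2015.

[7] H. Sun, J. Li, and H. Zhang, "zkLLM: Zero knowledge proofs for large language models," *CCS*, 2024.

[8] H. Khodaiemehr, K. Bagheri, and C. Feng, "Ziv meets sumcheck: Zero-knowledge proofs of floating-point LLM inference," arXiv preprint, Nov. 2026.

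[9] R. Williams, "Strong ETH breaks with Merlin and Arthur: Short non-interactive proofs of batch evaluation," *CCC*, 2016.

[10] M. Agrawal, N. Kayal, and N. Saxena, "PRIMES is in P," *Ann. of Math.*, 2004.

[11] J. von zur Gathen and J. Gerhard, *Modern Computer Algebra*, 3rd ed., 2013.

[12] W. Merrill and A. Sabharwal, "The parallelism tradeoff: Limitations of log-precision transformers," *TACL*, 2023.

[13] D. Chiang, "Transformers in DLOGTIME-uniform TC⁰," arXiv:2409.13629.

[14] W. Hesse, E. Allender, and D. A. M. Barrington, "Uniform constant-depth threshold circuits for division and iterated multiplication," *JCSS*, 2002.

[15] Z. Li, H. Liu, D. Zhou, and T. Ma, "Chain of thought empowers transformers to solve inherently serial problems," *ICLR*, 2024.

[16] L. Valiant and V. Vazirani, "NP is as easy as detecting unique solutions," *Theor. Comput. Sci.*, 1986.

[17] R. Beigel, N. Reingold, and D. Spielman, "The perceptron strikes back," *Structure in Complexity Theory*, 1991.

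[18] J. Tarui, "Probabilistic polynomials, AC⁰ functions and the polynomial-time hierarchy," *Theor. Comput. Sci.*, 1993.

[19] A. Chandra, S. Fortune, and R. Lipton, "Unbounded fan-in circuits and associative functions," *JCSS*, 1985.

[20] D. Coppersmith and S. Winograd, "Matrix multiplication via arithmetic progressions," *J. Symb. Comput.*, 1990.

[21] M. Carmosino et al., "Nondeterministic extensions of the strong exponential time hypothesis and consequences for non-reducibility," *ITCS*, 2016.

[22] A. Björklund and P. Kaski, "How proofs are prepared at Camelot," *PODC*, 2016.

[23] S. Akmal, L. Chen, C. Jin, M. Raj, and R. Williams, "Improved Merlin–Arthur protocols for central problems in fine-grained complexity," *ITCS*, 2022.

[24] M. Braverman, "Polylogarithmic independence fools AC⁰ circuits," *J. ACM*, 2010.

[25] R. Williams, "Limits on representing Boolean functions by linear combinations of simple functions," *CCC*, 2018.

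[26] J. Alman and R. Williams, "Probabilistic polynomials and Hamming nearest neighbors," *FOCS*, 2015.

[27] D. Doron, R. Meka, O. Reingold, A. Tal, and S. Vadhan, "Pseudorandom generators for read-once monotone branching programs," *RANDOM*, 2021.

[28] R. Williams, "A new algorithm for optimal 2-constraint satisfaction and its implications," *Theor. Comput. Sci.*, 2005.

---

# Supplementary Material

## S-I. Proofs

### A. Proof of Theorem 1

Rewrite $C$ with NOR gates only. This changes its size and depth by constant factors; call the new values $S$ and $h$. Inputs and constants have level $0$. The level of a gate is one more than the largest level of its predecessors. Use Lemma 2 with $M=nS$.

*The polynomials.* Fix a hint. Assign to each input its variable and to each constant its value. To a gate $g$ with predecessors $g_1,\dots,g_f$, assign $P_g=\Phi(P_{g_1},\dots,P_{g_f})$. Introduce a variable $Y_o$ for each output $o$, and define

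$$\Delta_t=\sum_{g\text{ of level }t}\delta(P_{g_1},\dots,P_{g_f})\quad(t\in[h]),\qquad \Delta_{h+1}=\sum_o(P_o-Y_o)^2 .$$

A gate of level $t$ has degree at most $(R\ell)^t$. Every $\Delta_t$ therefore has degree at most $D=3(R\ell)^h=\tilde O(1)$. One pass through the circuit evaluates all of them at a point of $\mathbb F_p^\nu$ in time $\tilde O(S)$.

*The protocol.* Put $p_0=\max(S^{2R\ell+1},2^\lambda nD)$. Let $z_i\in\{0,1\}^\nu$ consist of the $i$-th input and its claimed output. The certificate contains $p$, the hint, and the messages of Lemma 1 for $\Delta_1,\dots,\Delta_{h+1}$ at $z_1,\dots,z_n$. The verifier accepts if each of the $h+1$ procedures outputs the zero list. The length is $\tilde O(n)$ and the time is $\tilde O(S+n\nu)$.

*Completeness.* The $n$ true evaluations present at most $M$ Boolean vectors to the gates. By Lemma 2(b), at least half of all hints give each of them defect zero. For such a hint, induction on the level shows that $P_g(z_i)$ is the true value of $g$. Hence every $\Delta_t(z_i)$ vanishes.

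Testing a hint takes time $\tilde O(nS)$, and at most two trials are needed in expectation. The messages take $O(nD)$ evaluations, which also cost $\tilde O(nS)$.

*Soundness.* Fix any hint and any admissible prime. Suppose that $\Delta_t(z_i)\equiv0\pmod p$ for all $t$ and $i$. We show by induction on the level that $P_g(z_i)$ is congruent to the true value of $g$. This is clear on level $0$.

Assume it below level $t$, and let $u_g$ be the true Boolean input vector of a gate $g$ of level $t$. By Lemma 2(a), and because the circuit has at most $S$ wires,

$$\Delta_t(z_i)\equiv\sum_g\delta(u_g)\pmod p,\qquad 0\le\sum_g\delta(u_g)\le S^{2R\ell}\sum_g|u_g|\le S^{2R\ell+1}<p .$$

The integer sum is thus zero, and so is each term. Lemma 2(a) now gives $\Phi(u_g)=\mathrm{NOR}(u_g)$, which completes the induction.

It follows that $\Delta_{h+1}(z_i)$ is congruent to the number of wrong output bits in row $i$. That number is less than $p$, so it is zero.

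Hence a false claim makes some $\Delta_t(z_i)$ nonzero in $\mathbb F_p$. The verifier then accepts only if the procedure for this $t$ outputs a wrong list, which has probability at most $2^{-\lambda}$. ∎

### B. Proof of Lemma 3

*Copying the most recent label.* Suppose that some of the positions $0,\dots,t$, including $0$, are marked and carry labels from $[W]$. We first compute, for every $v$, the label $b_v$ of the last marked position in $[0,v]$.

Pad with unmarked positions to a power of two. For each dyadic interval, compute the OR of its marks. This takes $O(t\log t)$ wires. Every interval is a union of $O(\log t)$ dyadic intervals, so the statement "$(u,v]$ has no mark" is a NOR of $O(\log t)$ of these bits.

For each dyadic interval $J$ and label $a$, compute

$$c_{J,a}=\bigvee_{u\in J}\bigl(u\text{ is marked with }a\ \wedge\ (u,\max J]\text{ has no mark}\bigr).$$

Partition $[0,v]$ into $O(\log t)$ dyadic intervals. Then $b_v=a$ exactly when one of them, $J$, has $c_{J,a}=1$ and no mark in $(\max J,v]$. The circuit has constant depth and $O(t\log^2t)$ wires, and it can be listed in time $\tilde O(t)$.

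*Induction on $W$.* The case $W=1$ is trivial. Let $W\ge2$. Mark position $0$ with the least element different from $z_0$. If $f_u$ is not the identity, mark $u$ with the least element outside the image of $f_u$. Such an element exists, because the identity is the only nondecreasing bijection of $[W]$.

Compute all $b_u$, and put $I_u=[W]\setminus\{b_u\}$. Then $z_0\in I_0$. Also $f_u(I_{u-1})\subseteq I_u$: for marked $u$ this holds by the choice of label, and for unmarked $u$ the map is the identity and $I_u=I_{u-1}$.

Let $\iota_u:[W-1]\to I_u$ be the increasing bijection. The maps

$$f_u'=\iota_u^{-1}\circ f_u\circ\iota_{u-1}$$

are nondecreasing on $[W-1]$. Each table is a function of the $O(1)$ bits describing $f_u$, $b_{u-1}$ and $b_u$. By induction, compute their states $z_u'$ from $z_0'=\iota_0^{-1}(z_0)$, and output $z_u=\iota_u(z_u')$. Each of the $W-1$ rounds adds constant depth and size $\tilde O(t)$. ∎

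### C. Proof of Theorem 3

After enlarging $w$ polynomially, assume that all input scalars and all $a_{ij}$ are $w$-bit two's-complement integers. The bit weights are $g_\alpha=2^\alpha$ for $0\le\alpha<w-1$ and $g_{w-1}=-2^{w-1}$. We describe the construction for $\langle q_i,k_j\rangle$; the primed inner product is treated identically.

*Digits of the scores.* Let $q_{il\alpha}$ and $k_{jl\beta}$ be the bits of $q_{il}$ and $k_{jl}$. Put $u^{ij\alpha\beta}=(q_{il\alpha}k_{jl\beta})_{l\in[d]}$. Together with the primed ones, there are $M=2n^2w^2$ such vectors. We use Lemma 4 with this $M$, so $B=\tilde O(\sqrt d)$. For every halving hint,

$$\langle q_i,k_j\rangle=\sum_{\alpha,\beta,r}g_\alpha g_\beta2^r\,e_r(u^{ij\alpha\beta}).\tag{S1}$$

Let $X_i$ be the vector of the $\tilde O(d)$ bits of $q_i$, $q_i'$, $x_i$ and $i$. For fixed $j,\alpha,\beta,r$, there is a linear form $L_{j\alpha\beta r}$, independent of $i$, with

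$$L_{j\alpha\beta r}(X_i)=e_r(u^{ij\alpha\beta}).$$

Let $\mathcal L$ be the list of these $\tilde O(n)$ forms, primed ones included, and define

$$\mathrm{Mom}(X)=\sum_{L\in\mathcal L}L(X)^{2t}.$$

*The weights as polynomials.* Assume $p>4B$. For each bit position $b$, interpolate a polynomial $\varphi_b\in\mathbb F_p[e]$ of degree at most $4B$ that maps every integer $e\in[-2B,2B]$ to bit $b$ of $e+2B$.

Equation (S1) is a sum of $w^{O(1)}$ shifted signed integers of $w^{O(1)}$ bits. Iterated addition and comparison have uniform formulas of polynomial size [14], and so do the functions $f_{-1},f_0,f_1$. Each bit of $a_{ij}$ is therefore given by a formula of size $w^{O(1)}$ in the bits of the shifted digits and the bits of $x_i,y_j,i,j$.

Write these formulas with binary AND and NOT. Replace AND by multiplication and NOT by $z\mapsto1-z$, and substitute $\varphi_b(L(X))$ for the digit bits. Add the resulting polynomials with weights $g_\alpha$. This gives a polynomial $A_j(X)$ of degree at most $4Bw^{O(1)}$ such that

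$$\text{if } |L(X_i)|\le2B\text{ for all }L\in\mathcal L,\quad\text{then } A_j(X_i)\equiv a_{ij}\pmod p\ \text{ for all }j.\tag{S2}$$

With new variables $Y_1,\dots,Y_d$, define

$$\mathrm{Err}(X,Y)=\sum_{c\in[d]}\Bigl(\sum_{j\in[n]}A_j(X)v_{jc}-Y_c\Bigr)^2 .$$

Both $\mathrm{Mom}$ and $\mathrm{Err}$ have degree at most some $D=\tilde O(\sqrt d)$. At a single point, the linear forms cost $\tilde O(nd)$, the $\varphi_b$ cost $\tilde O(nB)$, the formulas cost $\tilde O(n)$, and the final sums cost $\tilde O(nd)$. Both polynomials can thus be evaluated in time $\tilde O(nd)$.

*The protocol.* Put

$$p_0=\max\bigl(MHd^{2t},\ 4B,\ d(2n4^w)^2,\ 2^\lambda nD\bigr),$$

which has $\tilde O(1)$ bits. Let $\hat N$ be the claimed result. The certificate contains $p$, a halving hint, and the messages of Lemma 1 for $\mathrm{Mom}$ at the points $X_i$ and for $\mathrm{Err}$ at the points $(X_i,\hat N_i)$. The verifier checks that:

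1. the hint is a chain from $[d]$ to $\emptyset$, and every $|\hat N_{ic}|\le n4^w$;
2. every reported value of $\mathrm{Mom}$, read in $[0,p)$, is at most $(2B)^{2t}$;
3. every reported value of $\mathrm{Err}$ is zero.

The length is $\tilde O(d+nD)=\tilde O(n\sqrt d)$, and the time is $\tilde O(nd)$.

*Completeness.* Take a hint from Lemma 4(b). The first check passes because $|a_{ij}v_{jc}|\le4^w$. The second passes by Lemma 4(c), and the third by (S2).

*Soundness.* Fix a certificate that passes the first check, and suppose $\hat N\ne N$. By Lemma 4(a), the integer $\mathrm{Mom}(X_i)$ lies in $[0,MHd^{2t}]$, so it equals its residue. If it exceeds $(2B)^{2t}$ for some $i$, acceptance requires a wrong list from Lemma 1.

Otherwise all digits lie in $[-2B,2B]$ by Lemma 4(c), and (S2) gives

$$\mathrm{Err}(X_i,\hat N_i)\equiv\sum_c(N_{ic}-\hat N_{ic})^2\pmod p .$$

For a wrong row, the right side is an integer between $1$ and $d(2n4^w)^2<p$. Acceptance again requires a wrong list. The certificate determines which of the two cases holds, so the error is at most $2^{-\lambda}$.

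*Prover time.* The prover evaluates the two polynomials at $nD$ points, which are generated in time $\tilde O(nDd)$. The evaluation has three stages.

- The values of all linear forms are $\tilde O(1)$ products of an $nD\times d$ matrix with a $d\times n$ matrix.
- The $\varphi_b$ are applied to these $\tilde O(n^2D)$ values by multipoint evaluation, in groups of $4B+1$. This and the formulas take time $\tilde O(n^2D)$.
- The sums over $j$ are one product of an $nD\times n$ matrix with an $n\times d$ matrix.

Two $d\times d$ matrices can be multiplied in $O(d^{2.38})$ field operations [20]. Since $d\le n$, each product above splits into $O(n^2D/d^2)$ such blocks. The total time is

$$\tilde O(n^2Dd^{0.38})=\tilde O(n^2d^{0.88}).$$

The same computation at the $n$ points $X_i$ tests a sampled hint and, for a good hint, yields $N$. By Lemma 4(b), at most two trials are needed in expectation. ∎

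### D. Proof of Proposition 2

(a) Change one entry of the correct output $Y$ and keep the certificate. The acceptance probability falls from $1$ to at most $1/2$. The two executions agree until that entry is read, so it is read with probability at least $1/2$. Sum over the $nd$ entries.

(b) Take a $k$-CNF with an even number $\nu$ of variables and $d=O(\nu^k)$ clauses, and split the variables into two halves. For each assignment to a half, form the Boolean vector of the clauses that it leaves unsatisfied. This gives two lists $\mathbf a_1,\dots,\mathbf a_M$ and $\mathbf b_1,\dots,\mathbf b_M$ with $M=2^{\nu/2}$. The formula is satisfiable exactly when some $\mathbf a_i$ is orthogonal to some $\mathbf b_j$ [28].

Use $n=2M+1$ tokens. The first has zero query, key and value. It is followed by two copies of the list of tokens

$$(q,k,v)=(-\Lambda\mathbf a_j,\ \mathbf b_j,\ \mathbf 1),\qquad j\in[M].$$

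Every query of the second copy sees every $\mathbf b_j$. A score is $0$ for an orthogonal pair and at most $-\Lambda$ otherwise. In native arithmetic this follows from the monotonicity of $\mathsf{RN}$. The first token makes every row maximum equal to $0$.

Suppose that row $i$ sees $t$ orthogonal keys besides the first token. If $t=0$, its output is zero. Now let $t\ge1$. In exact arithmetic, $N_{ic}/Z_i=t/(t+1)\ge1/2$. In native arithmetic, $N_{ic}\ge1$ is the rounded sum of $t$ ones, and

$$Z_i=\mathsf{RN}(N_{ic}+1)\le N_{ic}+2\le3N_{ic},$$

where the first inequality holds because $N_{ic}\in\mathsf{Fl}$. In both cases $Y_{ic}\ge\mathsf{RN}(1/3)>0$. Thus $Y=0$ exactly when the formula is unsatisfiable.

Assume without loss of generality that $\varepsilon\le1$. A verifier with time $n^{2-\varepsilon}d^{O(1)}$ checks the claim $Y=0$ in time $2^{(1-\varepsilon/2)\nu}\nu^{O(k)}$. Without a certificate it is a randomized algorithm for $k$-SAT, contradicting SETH. Without randomness it is a nondeterministic algorithm for unsatisfiability, contradicting NSETH. ∎
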